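# Bias and Market Balance in Two-Sided Platform Experiments: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the market balance theorem of Johari, Li, Liskovich, and Weintraub. In their mean field model of a booking platform, customer-side randomization is asymptotically unbiased when demand is scarce, listing-side randomization is asymptotically unbiased when supply is scarce, and in each regime the other design is generically biased. We observe that, after a change of variables, the steady state equations are exactly symmetric in customers and listings. The two regimes then become a single case, which follows because the long side cannot take part in more bookings than the short side can make. The steady state itself is obtained from a contraction. The proof allows arbitrary heterogeneity, and it also yields convergence rates and explicit limiting biases.

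## 1. Introduction

We give a simpler proof of the main result of Johari, Li, Liskovich, and Weintraub (2022, henceforth JLLW) on experiments in booking platforms. To learn how a new feature would change its rate of bookings, a platform can randomize its customers (CR) or its listings (LR) and compare the two groups. Because the groups compete, this comparison may differ from the *global treatment effect* (GTE) of launching the feature to everyone.

JLLW show that the right design depends on market balance. As demand becomes scarce, CR becomes unbiased and LR generically does not. As supply becomes scarce, the roles are reversed. These are their Theorems 3 and 4; we use the numbering of the arXiv version throughout.

The original proof has three parts. A Lyapunov function gives the steady state, a continuity argument handles scarce demand, and a first-order expansion of the vanishing inventory handles scarce supply. The regimes are treated separately because the model looks asymmetric: customers choose and leave, while listings stay and do not choose. In steady state, however, this asymmetry is only a matter of coordinates. Our argument is organized as follows.

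**The steady state by contraction.** In Section 3 we note that a small Euler step of the dynamics is an $\ell_1$ contraction. This gives existence, uniqueness, and exponential stability, with no Lyapunov function to construct.

**An exact symmetry.** After recalling the designs in Section 4, we show in Section 5.1 that the booking rate between two classes is a constant times the product of their unmatched masses. This description does not distinguish the two sides, so one elementary estimate covers both regimes.

**One calculation for both theorems.** In Section 5.2 we compute the bias from randomizing the short side and from randomizing the long side. The two theorems of JLLW correspond to the two choices of short side. We also prove that the exceptional parameters form a null set, which JLLW state without a detailed argument.

All proofs are in Appendix A. They use no result of JLLW, and only textbook tools: the Banach, Picard–Lindelöf, and Fubini theorems, Gronwall's inequality, and the fact that a nonzero polynomial vanishes only on a null set.

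## 2. Related work

**Bias and market balance.** The model, the estimators, and the theorem are due to JLLW. In a homogeneous example, they also remark that in the supply-constrained limit listings appear to make a logit choice among customers. Our starting point is that this symmetry is exact at every market balance and under any heterogeneity.

Li, Zhao, Johari, and Weintraub (2021) prove an analogous theorem in a static model. Johari and Murthy (2026) prove one for finite markets without replenishment and with more general preferences, using different arguments for scarce customers and scarce listings. We borrow their terms *short side* and *long side*, and like them we use that the short side bounds the number of matches. Chawla and Syrgkanis (2026) use the JLLW model to compare estimators for two-sided randomization.

**Matching functions.** The symmetric equations of Lemma 1 are familiar from the marriage market models of Dagsvik (2000) and Menzel (2015). To our knowledge, they have not previously been used to analyze the JLLW model.

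**Contraction.** It is classical that compartmental systems contract in the $\ell_1$ norm; see Sandberg (1978) and the survey of Aminzare and Sontag (2014). Cianfanelli and Como (2019) apply this principle to logit dynamics in routing games. We prove the case we need directly.

## 3. The mean field model

**Markets.** A *market* has finitely many customer classes $c$ and listing classes $\ell$. Customers of class $c$ arrive at rate $\lambda\phi_c$, where $\sum_c\phi_c=1$. Class $\ell$ has mass $\rho_\ell$, where $\sum_\ell\rho_\ell=1$, and its occupied listings are released at rate $\tau\nu_\ell$. Each pair of classes has a choice weight $g_{c\ell}$. All these parameters are positive. *Market balance* is the ratio $r=\lambda/\tau$.

**Dynamics.** The state is the vector of available masses, $s\in\mathcal S=\prod_\ell[0,\rho_\ell]$. A class $c$ customer books a class $\ell$ listing with probability

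$$p_{c\ell}(s)=\frac{g_{c\ell}s_\ell}{1+\sum_{\ell'}g_{c\ell'}s_{\ell'}},$$

and the state evolves by $\dot s=f(s)$, where

$$f_\ell(s)=\tau\nu_\ell(\rho_\ell-s_\ell)-\lambda\sum_c\phi_c\,p_{c\ell}(s).\tag{1}$$

This is the mean field model of JLLW, with their choice probabilities divided through by the value of the outside option.

**Proposition 1.** *The function $f$ has exactly one zero $s^\ast$ in $\mathcal S$, and it lies in the interior. From every $s_0\in\mathcal S$, the equation $\dot s=f(s)$ has a unique solution for $t\ge0$. This solution stays in $\mathcal S$ and satisfies*

$$\|s_t-s^\ast\|_1\le e^{-\kappa t}\|s_0-s^\ast\|_1,\qquad \kappa=\tau\min_\ell\nu_\ell .$$

In particular, the long-run average rate at which class $c$ books class $\ell$ exists and equals $\lambda\phi_cp_{c\ell}(s^\ast)$. From here on, we use only the equation $f(s^\ast)=0$.

## 4. Experiments: Designs and estimators

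**Treatment.** Fix finite sets of customer types $\gamma\in\Gamma$ and listing types $\theta\in\Theta$, with parameters $\phi_\gamma,\rho_\theta,\nu_\theta$. The control and treatment weights are

$$g^0_{\gamma\theta}=\frac{\alpha_\gamma(\theta)v_\gamma(\theta)}{\epsilon_\gamma},\qquad g^1_{\gamma\theta}=\frac{\tilde\alpha_\gamma(\theta)\tilde v_\gamma(\theta)}{\epsilon_\gamma}.$$

Here $\alpha,\tilde\alpha\in(0,1]$ are consideration probabilities, $v,\tilde v>0$ are utilities, and $\epsilon_\gamma>0$ is the value of the outside option. For $z\in\{0,1\}$, let $Q^z$ be the total long-run booking rate in the market with classes $\Gamma,\Theta$ and weights $g^z$. Then $\mathsf{GTE}=Q^1-Q^0$.

**Designs.** Fix a treated fraction $a\in(0,1)$, and write $a_1=a$ and $a_0=1-a$. Each design splits the types on one side into a control group $z=0$ and a treatment group $z=1$.

- In CR, type $\gamma$ becomes two classes $(\gamma,z)$, with shares $a_z\phi_\gamma$ and weights $g^z_{\gamma\theta}$.
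- In LR, type $\theta$ becomes two classes $(\theta,z)$, with masses $a_z\rho_\theta$, release rate $\tau\nu_\theta$, and weights $g^z_{\gamma\theta}$.

Each design is again a market in the sense of Section 3.

**Estimators.** For a design $D\in\{\mathsf{CR},\mathsf{LR}\}$, let $Q^D_z$ be the long-run rate of bookings that involve group $z$. The steady-state naive estimator is

$$\widehat{\mathsf{GTE}}^{D}=\frac{Q_1^D}{a_1}-\frac{Q_0^D}{a_0}.$$

## 5. Analysis of bias

### 5.1. Symmetry of the steady state

Consider any market, and measure flows in units of $\tau$. Define *masses*, *affinities*, and *booking rates* by

$$m_c=r\phi_c,\qquad m_\ell=\nu_\ell\rho_\ell,\qquad k_{c\ell}=k_{\ell c}=\frac{g_{c\ell}}{\nu_\ell},\qquad q_{c\ell}=q_{\ell c}=r\phi_c\,p_{c\ell}(s^\ast).$$

On either side, the mass of a class is the rate at which it would take part in bookings if it never lacked a partner.

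**Lemma 1.** *There are numbers $x_i>0$, one for each class $i$ on either side, such that*

$$q_{ij}=k_{ij}x_ix_j,\qquad x_i+\sum_jq_{ij}=m_i,\tag{2}$$

*where $j$ ranges over the side opposite to $i$.*

Nothing in (2) tells us which side makes the choices. We may therefore state our one estimate without saying which side is short.

**Proposition 2.** *Let $I$ be the set of classes on either side, and let $J$ be the set of classes on the other. Put $M=\sum_{i\in I}m_i$ and $\delta=M/\min_{j\in J}m_j$. If $\delta<1$, then for all $i\in I$ and $j\in J$,*

$$1-\delta\le\frac{q_{ij}}{\hat q_{ij}}\le\frac1{1-\delta},\qquad\text{where}\quad \hat q_{ij}=m_i\,\frac{k_{ij}m_j}{1+\sum_{j'\in J}k_{ij'}m_{j'}}.$$

In words, the short side behaves as if it made a logit choice from the entire long side. Taking $I$ to be the customers recovers Proposition 2 of JLLW, and taking $I$ to be the listings recovers their Proposition 3.

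### 5.2. Bias of CR and LR in unbalanced markets

Define

$$u^z_\gamma=\sum_\theta\rho_\theta g^z_{\gamma\theta},\qquad w^z_\theta=\sum_\gamma\phi_\gamma g^z_{\gamma\theta}.$$

A bar denotes the average over treatment conditions; for example, $\bar u_\gamma=a_0u_\gamma^0+a_1u_\gamma^1$. Let

$$\Delta_{\mathsf{LR}}=\sum_\gamma\phi_\gamma\,(u^1_\gamma-u^0_\gamma)\left[\frac1{1+\bar u_\gamma}-\frac1{(1+u^0_\gamma)(1+u^1_\gamma)}\right],\qquad
\Delta_{\mathsf{CR}}=\sum_\theta\nu_\theta\rho_\theta\,\frac{w^1_\theta-w^0_\theta}{\bar w_\theta}.$$

**Theorem 1.** *Fix $a\in(0,1)$ and all parameters other than $\lambda$ and $\tau$. The implied constants below depend only on these fixed quantities.*

1. *(Demand-constrained markets.) As $r\to0$,*

$$\frac{\widehat{\mathsf{GTE}}^{\mathsf{CR}}-\mathsf{GTE}}{\lambda}=O(r),\qquad \frac{\widehat{\mathsf{GTE}}^{\mathsf{LR}}-\mathsf{GTE}}{\lambda}=\Delta_{\mathsf{LR}}+O(r).$$

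2. *(Supply-constrained markets.) As $r\to\infty$,*

$$\frac{\mathsf{GTE}}{\tau}=O(1/r),\qquad\frac{\widehat{\mathsf{GTE}}^{\mathsf{LR}}}{\tau}=O(1/r),\qquad \frac{\widehat{\mathsf{GTE}}^{\mathsf{CR}}-\mathsf{GTE}}{\tau}=\Delta_{\mathsf{CR}}+O(1/r).$$

3. *(Sign and genericity.) If $g^1_{\gamma\theta}>g^0_{\gamma\theta}$ for all $\gamma,\theta$, then $\Delta_{\mathsf{LR}}>0$ and $\Delta_{\mathsf{CR}}>0$. For general treatments, both are nonzero outside a set of parameter values of Lebesgue measure zero.*

Theorem 1 contains Theorems 3 and 4 of JLLW, as well as their Proposition 4 on the sign of the bias.

The reason for the result is visible in the denominator of $\hat q_{ij}$. Splitting the short side leaves each group with the denominator it would have under a global launch of its own condition. Splitting the long side forces the two groups to share one averaged denominator.

### 5.3. Two examples

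**Homogeneous markets.** With one type on each side, $\nu=1$, and weight $g$, the system (2) reduces to

$$q=g\,(r-q)(1-q),$$

which is symmetric in the two masses $r$ and $1$. For $g^0=1$, $g^1=2$, and $a=1/2$, the limiting biases are $\Delta_{\mathsf{LR}}=7/30$ and $\Delta_{\mathsf{CR}}=2/3$.

**Treatments of mixed sign.** As in JLLW, the treated fraction is fixed before the parameters are taken to be generic. This order is necessary. Take two listing types with $\nu_\theta\rho_\theta=1/2$, $w^0=(1,2)$, and $w^1=(2,1)$. Then

$$2\Delta_{\mathsf{CR}}=\frac1{1+a}-\frac1{2-a}$$

changes sign at $a=1/2$. By continuity, every nearby market also has some $a$ at which $\Delta_{\mathsf{CR}}=0$.

## 6. Conclusion

In the JLLW model, the demand-constrained and supply-constrained theorems are one statement read from the two sides of a symmetric matching system. The exact symmetry depends on the logit form of customer choice, and we make no claim about other choice models. We have also not revisited the convergence of finite markets to the mean field model (Theorem 2 of JLLW). The bias theorems are statements about the mean field model and do not use that result.

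## Appendix A. Proofs

**Proof of Proposition 1.** Put $K=\tau\max_\ell\nu_\ell+\lambda\max_{c,\ell}g_{c\ell}$ and $\Phi(s)=s+f(s)/K$.

*Step 1: $\Phi$ is a contraction of $\mathcal S$.* On $\mathcal S$ we have:

- $\partial p_{c\ell}/\partial s_{\ell'}\le0$ for $\ell'\ne\ell$;
- $\partial p_{c\ell}/\partial s_\ell\le g_{c\ell}$;
- $\sum_\ell p_{c\ell}=1-(1+\sum_\ell g_{c\ell}s_\ell)^{-1}$ increases in every coordinate.

By the first two facts, the Jacobian of $\Phi$ has nonnegative entries. By the third, its column sums are at most $1-\kappa/K$. Since $\mathcal S$ is convex, $\Phi$ is order preserving and $(1-\kappa/K)$-Lipschitz in the $\ell_1$ norm. Also $\Phi(0)\ge0$ and $\Phi(\rho)\le\rho$, so $\Phi(\mathcal S)\subseteq\mathcal S$. By Banach's theorem, $\Phi$ has a unique fixed point $s^\ast$, which is the unique zero of $f$.

*Step 2: Trajectories converge.* On $\mathcal S$, we have $f_\ell>0$ where $s_\ell=0$, and $f_\ell<0$ where $s_\ell=\rho_\ell$. Hence $s^\ast$ is interior, and solutions cannot leave $\mathcal S$. Since $f$ is smooth near the compact set $\mathcal S$, solutions are unique and exist for all $t\ge0$. They satisfy

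$$\frac{d}{dt}\Big[e^{Kt}(s_t-s^\ast)\Big]=Ke^{Kt}\big(\Phi(s_t)-\Phi(s^\ast)\big).$$

Thus $h(t)=e^{Kt}\|s_t-s^\ast\|_1$ obeys $h(t)\le h(0)+(K-\kappa)\int_0^th$. Gronwall's inequality gives $h(t)\le h(0)e^{(K-\kappa)t}$, as claimed. ∎

**Proof of Lemma 1.** Set

$$x_c=\frac{r\phi_c}{1+\sum_\ell g_{c\ell}s^\ast_\ell},\qquad x_\ell=\nu_\ell s^\ast_\ell.$$

Then $q_{c\ell}=x_cg_{c\ell}s_\ell^\ast=k_{c\ell}x_cx_\ell$. Summing over $\ell$ gives $x_c+\sum_\ell q_{c\ell}=m_c$. The equation $f_\ell(s^\ast)/\tau=0$ reads $x_\ell+\sum_cq_{c\ell}=m_\ell$. ∎

**Proof of Proposition 2.** By (2) on side $I$, the total of all booking rates is at most $M$. By (2) on side $J$, it follows that

$$(1-\delta)m_j\le m_j-M\le x_j\le m_j .$$

Solving (2) for $x_i$ gives

$$q_{ij}=m_i\,\frac{k_{ij}x_j}{1+\sum_{j'}k_{ij'}x_{j'}}.$$

The numerator and the denominator each lie between $1-\delta$ and $1$ times their counterparts in $\hat q_{ij}$. ∎

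**Proof of Theorem 1.** Let $(I,J)=(\Gamma,\Theta)$ if $r\to0$, and $(I,J)=(\Theta,\Gamma)$ if $r\to\infty$. With $m_\gamma=r\phi_\gamma$, $m_\theta=\nu_\theta\rho_\theta$, and $k^z_{\gamma\theta}=k^z_{\theta\gamma}=g^z_{\gamma\theta}/\nu_\theta$, put

$$M=\sum_{i\in I}m_i,\qquad U_i^z=\sum_{j\in J}k^z_{ij}m_j,\qquad\eta=\min(r,1/r).$$

*Step 1: The calculation common to both regimes.* Randomizing a side replaces each of its types by two classes, with masses multiplied by $a_z$ and affinities $k^z$. Consider the two global markets and the two experiments. In all four, the short side has total mass $M$, and each class on the long side has mass at least $a_0a_1\min_{j\in J}m_j$. Hence $\delta=O(\eta)$ in Proposition 2.

Since $\sum_{i,j}\hat q_{ij}\le M$, replacing $q$ by $\hat q$ changes any sum of booking rates by $O(\eta M)$. Label each experiment by the side it randomizes. Summing $\hat q$ over the relevant classes gives, up to errors $O(\eta M)$,

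$$\frac{Q^z}{\tau}\approx\sum_{i\in I} m_i\frac{U_i^z}{1+U_i^z},\qquad
\frac{Q^I_z}{\tau a_z}\approx\sum_{i\in I} m_i\frac{U_i^z}{1+U_i^z},\qquad
\frac{Q^J_z}{\tau a_z}\approx\sum_{i\in I} m_i\frac{U_i^z}{1+\bar U_i}.$$

Subtracting $z=0$ from $z=1$, we obtain

$$\frac{\mathsf{GTE}}{\tau},\ \ \frac{\widehat{\mathsf{GTE}}^{I}}{\tau}\ =\ \sum_{i\in I} m_i\frac{U_i^1-U_i^0}{(1+U_i^0)(1+U_i^1)}+O(\eta M),\tag{3}$$

$$\frac{\widehat{\mathsf{GTE}}^{J}}{\tau}\ =\ \sum_{i\in I} m_i\frac{U_i^1-U_i^0}{1+\bar U_i}+O(\eta M).\tag{4}$$

*Step 2: Reading off the two regimes.* If $r\to0$, then (3) describes CR and (4) describes LR. Here $M=r$, $m_\gamma=r\phi_\gamma$, and $U^z_\gamma=u^z_\gamma$. Dividing by $r$ gives part 1.

If $r\to\infty$, then (3) describes LR and (4) describes CR. Here $M$ is constant and $U^z_\theta=rw^z_\theta/\nu_\theta$. So (3) is $O(1/r)$, and (4) is $\Delta_{\mathsf{CR}}+O(1/r)$. This gives part 2.

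*Step 3: Sign and genericity.* The bracket in $\Delta_{\mathsf{LR}}$ is positive, because $(1+u_\gamma^0)(1+u_\gamma^1)>1+\bar u_\gamma$. If $g^1>g^0$ entrywise, then $u^1_\gamma>u^0_\gamma$ and $w^1_\theta>w^0_\theta$, so both biases are positive.

Now fix all parameters except $\tilde v\in(0,\infty)^{\Gamma\times\Theta}$. Each bias is a ratio of polynomials in $\tilde v$ with a positive denominator. Its numerator is not the zero polynomial, since the bias is positive once all entries of $\tilde v$ are large. Hence it vanishes only on a null set of $\tilde v$. Fubini's theorem gives the same conclusion on the full parameter space. ∎
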